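# Stochastic diagonal estimation: sharp bounds for matrices near diagonal plus low rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the diagonal of an $n\times n$ matrix $A$ from products with $A$ and $A^T$. Baston and Nakatsukasa showed that $2\ln(2n/\delta)/\varepsilon^2$ products give, with probability $1-\delta$, a 2-norm error of at most $\varepsilon$ times the Frobenius norm of the off-diagonal part of $A$. Dharangutte and Musco reduced the count to $O(\log(1/\delta)/\varepsilon^2)$. Deflated estimators measure the error against the distance from $A$ to a matrix of rank $k$ instead. We give an unbiased estimator whose error is at most $\varepsilon\tau_k(A)$, where $\tau_k(A)$ is the Frobenius distance from $A$ to the matrices of the form diagonal plus rank $k$. This distance never exceeds either earlier quantity, and it can vanish when both are large. The estimator needs no assumption on $A$ and uses
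$$\varepsilon^{-2}+O(K^{1/3}\varepsilon^{-4/3}+K)$$
products, where $K=k+\log(1/\delta)$. Any method that works in all dimensions needs $\max\{k,\varepsilon^{-2}\}$ products, so the leading constant $1$ is optimal. The entrywise bound of Baston and Nakatsukasa is strengthened as well: each row norm is replaced by a radius that is never larger, and these radii have total size close to $\tau_k(A)$ or below.

## 1 Introduction

Hessians, inverses and matrix functions are often available only through their action on vectors. Their diagonals are needed in electronic structure calculations and in optimisation, and must then be estimated from a small number of *queries*. Here a query is one product with $A$ or $A^T$. For symmetric $A$ the two coincide.

### The diagonal estimator

Extending Hutchinson's trace estimator [15], Bekas, Kokiopoulou and Saad [5] proposed
$$\Big[\sum_{j=1}^s v_j\odot Av_j\Big]\oslash\Big[\sum_{j=1}^s v_j\odot v_j\Big],\tag{1}$$
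where the probes $v_j$ are random and $\odot,\oslash$ act entrywise.

### The $(\varepsilon,\delta)$ approach

Baston and Nakatsukasa [4] proved that $s=O(\log(1/\delta)/\varepsilon^2)$ Gaussian or Rademacher probes estimate $A_{ii}$, with probability $1-\delta$, to within $\varepsilon$ times the norm of the rest of row $i$. They also introduced Diag++, which removes a low-rank approximation before sampling.

These methods exploit different structure. Estimator (1) is unaffected by a large diagonal but suffers from a large low-rank part. Deflation removes the low-rank part but can be defeated by a large diagonal. The natural common benchmark is
$$\tau_k(A)=\inf\{\|A-\Delta-L\|_F:\ \Delta\text{ diagonal},\ \operatorname{rank}L\le k\}.\tag{2}$$
For example, let $A=\Delta+n^{-1/2}\mathbf 1\mathbf 1^T$ with $\Delta\succeq I$ diagonal. The off-diagonal part has norm $\sqrt{n-1}$, and the distance to rank $k$ is at least $\sqrt{n-k}$. Yet $\tau_1(A)=0$.

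### Contributions

We construct one estimator that improves the entrywise and normwise bounds of [4], and the later bound of [7].

1. Its 2-norm error is at most $\varepsilon\tau_k(A)$ after $O(k+\varepsilon^{-2}+\log(1/\delta))$ queries. No incoherence, spectral gap or definiteness is assumed. If $\tau_k(A)=0$, it is exact with probability one.
2. When $k+\log(1/\delta)=o(\varepsilon^{-2})$, the count is $(1+o(1))\varepsilon^{-2}$. No adaptive method has a smaller leading constant.
3. Every entry obeys the row-dependent bound of [4], with the row norm replaced by a radius $\rho_i$ that is never larger. With high probability $\sum_i\rho_i^2\le(1+o(1))\tau_k(A)^2$.

The difficulty is that the right subspace to deflate depends on the unknown diagonal. We break this circle with the commutator $AZ-ZA$, where $Z$ is a random diagonal matrix. The commutator erases the diagonal and at most doubles the rank of the low-rank part. Our main lemma shows that it still controls all but $O(k)$ rows of $A-\Delta$.

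### Outline of this work

Section 2 reviews earlier results and tools. Section 3 defines the estimators, and Section 4 compares their guarantees. Section 5 analyses sampling outside a fixed subspace. Section 6 proves the main theorem, and Section 7 applies it to positive semi-definite matrices. Section 8 proves the lower bounds, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $A_i$ for the $i$th row of $A$ as a column vector, and put $\widetilde A_i=A_i-A_{ii}e_i$. The vector of diagonal entries is $\operatorname{diag}(A)$, and $\operatorname{Diag}(x)$ is the diagonal matrix with diagonal $x$. A best rank-$k$ approximation of $A$ is denoted by $[A]_k$. Thus
$$\tau_0(A)^2=\sum_i\|\widetilde A_i\|_2^2,\qquad \tau_k(A)\le\min\{\tau_0(A),\|A-[A]_k\|_F\}.$$
A Gaussian matrix has independent $N(0,1)$ entries, and $\gamma$ denotes an $N(0,1)$ variable. The letters $c,C$ denote positive absolute constants that may change between occurrences.

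Fix an integer $k\ge1$. For a real random variable $X$ and $y\ge0$, we write $X\prec y$ if there is an absolute constant $C$ such that
$$\Pr(X>t^Cy)\le t^{-k}\qquad\text{for all }t\ge2.$$
Constant factors in $y$ can be absorbed. Replacing $t$ by $t^2$ and taking a union bound shows that two such relations can be added, and can be multiplied if the variables are nonnegative. For the same reason, if $X\prec Y$ conditionally on data that determine $Y$, and $Y\prec y$, then $X\prec y$. By Markov's inequality, $\|X\|_{L^p}\le Cy$ for some $p\ge k$ implies $X\prec y$.

### 2.2 Previous Work

A union bound over the entries gives the normwise result of [4]: the error is at most $\varepsilon\tau_0(A)$ once $s>2\ln(2n/\delta)/\varepsilon^2$. Hallman, Ipsen and Saibaba [13] gave related bounds. Dharangutte and Musco [7] removed the dependence on $n$, showed that their bound is tight for the Rademacher estimator, and asked whether another estimator can do better.

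Amsel et al. [2] proved that $\Omega(\varepsilon^{-2})$ adaptive queries are necessary. They also interpreted (1) as row-wise least squares, a view that Gallmeier and Otto [11] extend to prescribed row subspaces.

Diag++ adapts Hutch++ [19]. Its successors include XDiag [9], an unbiased form of Diag++ [8], and an adaptive variant [14]. All of these deflate $A$ itself.

Joint recovery of a diagonal and a low-rank part from queries has been approached by convex relaxation [10] and by alternation [23]. We know of no guarantee for these methods in terms of $\tau_k(A)$ that holds for every $A$. When all entries of $A$ are available, Musco, Musco and Woodruff [20] approximate (2) with additive error in polynomial time, and with relative error in time exponential in $k$.

This leaves two questions.

1. Can the sampling error be made independent of the diagonal and of a low-rank part at the same time?
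2. How many queries does this take?

### 2.3 Standard tools

**Gaussian moments.** Let $g$ be a standard Gaussian vector, let $f$ be locally Lipschitz, and let $p\ge2$. The Maurey–Pisier inequality [21] gives
$$\|f(g)-\mathbb Ef(g)\|_{L^p}\le C\sqrt p\,\big\|\|\nabla f(g)\|_2\big\|_{L^p}.\tag{3}$$
If $f$ is $\kappa$-Lipschitz, then also $\operatorname{Var}f(g)\le\kappa^2$. For a linear map $T$,
$$c\sqrt p\,\|T\|_2\le\big\|\|Tg\|_2\big\|_{L^p}\le\|T\|_F+C\sqrt p\,\|T\|_2.\tag{4}$$
For $\xi\sim\chi_s^2/s$ and integers $1\le p<s/2$,
$$\|\xi-1\|_{L^p}\le C\sqrt{p/s},\qquad \|\xi^{-1}\|_{L^p}\le s/(s-2p).\tag{5}$$

**The range finder.** The next lemma restates the analysis of Halko, Martinsson and Tropp [12] in our notation.

**Lemma 1.** *Let $2k\le r\le m/4$ and $m<n$. Suppose $X\in\mathbb R^{n\times n}$ is within Frobenius distance $\theta$ of a matrix of rank at most $r$. Let $\Omega\in\mathbb R^{n\times m}$ be Gaussian, and let $P$ project orthogonally onto $\operatorname{range}(X^T\Omega)^\perp$. Then*
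$$\|XP\|_F^2-\theta^2\prec(r/m)\theta^2,\qquad \|XP\|_2^2\prec\theta^2/m.$$

*Proof.* Split the singular values of $X$ after the first $a$, where $r\le a\le m/2$. Let $\Sigma_2$ hold the remaining ones, so $\|\Sigma_2\|_F\le\theta$. By [12, Theorem 9.1], in both norms,
$$\|XP\|^2\le\|\Sigma_2\|^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|^2,$$
where $\Omega_1\in\mathbb R^{a\times m}$ and $\Omega_2\in\mathbb R^{(n-a)\times m}$ are independent Gaussian matrices. By [12, Proposition A.3], $\|\Omega_1^\dagger\|_2$ exceeds $te\sqrt m/(m-a+1)$ with probability at most $t^{-(m-a+1)}$. Hence $\|\Omega_1^\dagger\|_2\prec m^{-1/2}$.

For the Frobenius norm take $a=r$, and let $U$ be an orthonormal basis of the row space of $\Omega_1$. Then $\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F\le\|\Sigma_2\Omega_2U\|_F\|\Omega_1^\dagger\|_2$. The first factor is $\prec\theta\sqrt r$ by (4).

For the spectral norm take $a=\lfloor m/2\rfloor$, so that $\|\Sigma_2\|_2^2\le\theta^2/(a+1-r)\le4\theta^2/m$. By [12, Proposition 10.1],
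$$\mathbb E\|\Sigma_2\Omega_2\|_2\le\sqrt m\,\|\Sigma_2\|_2+\|\Sigma_2\|_F\le3\theta.$$
Now (3) gives $\|\Sigma_2\Omega_2\|_2\prec\theta$. ∎

## 3 Definitions and Estimators

### 3.1 Definitions

The first notion is from [4]. The second strengthens the normwise guarantee there, which is the case $k=0$.

**Definition 1.** An estimate $D_i$ of $A_{ii}$ is a *row-dependent $(\varepsilon,\delta)$-approximator* if $\Pr(|D_i-A_{ii}|\le\varepsilon\|\widetilde A_i\|_2)\ge1-\delta$.

**Definition 2.** An estimate $D$ of $\operatorname{diag}(A)$ is a *rank-$k$ $(\varepsilon,\delta)$-approximator* if $\Pr(\|D-\operatorname{diag}(A)\|_2\le\varepsilon\tau_k(A))\ge1-\delta$.

### 3.2 Two estimators

**Definition 3.** Let $\mathcal W$ be a subspace with orthonormal basis $W$. Put $P=I-WW^T$ and $p_i=P_{ii}$. Draw a Gaussian matrix $G\in\mathbb R^{n\times s}$. Let $\beta$ be the vector (1) formed with the columns of $PG$ as probes, with $\beta_i=0$ when $p_i=0$. The *projected diagonal estimator* is
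$$D^s=\operatorname{diag}(AWW^T)+\operatorname{diag}(P)\odot\beta.$$

Computing $\beta$ takes $s$ queries, and computing $D^s$ takes $\dim\mathcal W$ more. For $\mathcal W=\{0\}$ this is the Gaussian estimator of [4]. Our second estimator chooses $\mathcal W$.

> **Algorithm 1 (commutator diagonal estimator).**
> *Input:* query access to $A$, and integers $k\ge1$ and $s\ge\ell\ge200k$. All random draws are independent.
> 1. Draw $Z=\operatorname{Diag}(z)$ with the $z_i$ uniform on $[-1,1]$, and a Gaussian $\Omega_0\in\mathbb R^{n\times8k}$. Set $\mathcal W_0=\operatorname{range}((AZ-ZA)^T\Omega_0)$.
> 2. Compute the vector $\beta$ of Definition 3 for $\mathcal W_0$, using $\ell$ probes.
> 3. Draw a Gaussian $\Omega\in\mathbb R^{n\times\ell}$. Set $\mathcal W=\operatorname{range}((A-\operatorname{Diag}(\beta))^T\Omega)$.
> 4. Return the projected estimator $D^s$ for $\mathcal W$, using $s$ probes.

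The four steps take at most $16k$, $\ell$, $\ell$ and $s+\ell$ queries, so the total is at most $s+4\ell$. The remaining arithmetic costs $O(n\ell s)$ operations. We assume $n>\ell$, since otherwise $A$ can be read exactly within the budget.

## 4 Comparing the Quality of Estimators

Table 1 summarises the normwise results. Here $\delta\le1/2$ and $K=k+\log(1/\delta)$.

*Table 1. Queries needed for the stated 2-norm error with probability $1-\delta$.*

| Method | Error | Queries |
|---|---|---|
| Rademacher [4] | $\varepsilon\tau_0(A)$ | $2\ln(2n/\delta)/\varepsilon^2$ |
| Rademacher [7] | $\varepsilon\tau_0(A)$ | $O(\log(1/\delta)/\varepsilon^2)$ |
| Deflation [4, 8], combined with [7] | $\varepsilon\lVert A-[A]_k\rVert_F$ | $O(k+\log(1/\delta)/\varepsilon^2)$ |
| **Algorithm 1** (Corollary 1) | $\varepsilon\tau_k(A)$ | $\varepsilon^{-2}+O(K^{1/3}\varepsilon^{-4/3}+K)$ |
| **Any method**, large $n$ (Theorem 3) | $\varepsilon\tau_k(A)$ | at least $\max\{k,\varepsilon^{-2}\}$ |

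## 5 Projected diagonal estimator

Fix $\mathcal W$, and define
$$\rho_i=\operatorname{dist}\big(A_i,\ \mathcal W+\operatorname{span}(e_i)\big),\qquad \nu^2=\sum_i\rho_i^2,\qquad \mu=\max_i\rho_i.\tag{6}$$

**Theorem 1.** *The projected estimator has the following properties.*

*(a) The error $D_i^s-A_{ii}$ is distributed as $\sqrt{p_i}\,\rho_i\gamma/\chi_s$, with $\gamma$ and $\chi_s$ independent. In particular, for every $\varepsilon>0$,*
$$\Pr(|D_i^s-A_{ii}|>\varepsilon\rho_i)\le(1+\varepsilon^2)^{-s/2}.$$

*(b) If $s\ge16k$, then*
$$\sqrt s\,\|D^s-\operatorname{diag}(A)\|_2-\nu\ \prec\ \omega:=\sqrt{k/s}\,\nu+\sqrt k\,\mu.$$

Part (a) follows the rotation argument of [4]. Part (b) must account for dependence between the entries.

*Proof.*

**Step 1: A single entry.** If $p_i=0$ then $Pe_i=0$ and the estimate is exact. We omit such indices from the sums below.

Let $r_i$ be the component of $A_i$ orthogonal to $\mathcal W+\operatorname{span}(e_i)$. Then $\|r_i\|_2=\rho_i$, $r_i\perp Pe_i$, and
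$$PA_i=\frac{(AP)_{ii}}{p_i}Pe_i+r_i.$$
Put
$$Y_i=\langle G^Tr_i,G^TPe_i\rangle,\qquad \xi_i=\frac{\|G^TPe_i\|_2^2}{sp_i}\sim\chi_s^2/s.$$
The vectors $G^Tr_i$ and $G^TPe_i$ are independent. Hence $Y_i=\rho_i\gamma_i\sqrt{sp_i\xi_i}$, with $\gamma_i\sim N(0,1)$ independent of $\xi_i$. Since $\beta_i=\langle G^TPA_i,G^TPe_i\rangle/\|G^TPe_i\|_2^2$, we obtain
$$\beta_i=\frac{(AP)_{ii}}{p_i}+\frac{\rho_i\gamma_i}{\sqrt{sp_i\xi_i}},\qquad D_i^s-A_{ii}=\frac{Y_i}{s\xi_i}=\frac{\sqrt{p_i}\,\rho_i\gamma_i}{\sqrt{s\xi_i}}.\tag{7}$$
Finally, $\Pr(|\gamma|>x)\le e^{-x^2/2}$ and $\mathbb Ee^{-\varepsilon^2\chi_s^2/2}=(1+\varepsilon^2)^{-s/2}$. This proves (a).

**Step 2: The numerators.** Let $R$ have rows $r_i^T$, and define the bilinear map $B(G,H)=\operatorname{diag}(RGH^TP)$. Then $Y=B(G,G)$. The function $f(G)=\|Y\|_2$ satisfies $\mathbb Ef^2\le s\nu^2$.

Let $\Gamma_1(G)$ and $\Gamma_2(G)$ be the operator norms of $H\mapsto B(G,H)$ and $H\mapsto B(H,G)$, with the Frobenius norm on $H$. Almost everywhere, $\|\nabla f\|_F\le\Gamma_1+\Gamma_2$.

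Since $B(G,H)_i=\langle G^Tr_i,H^TPe_i\rangle$, the Cauchy–Schwarz inequality gives $\Gamma_1(G)\le\max_i\|G^Tr_i\|_2$. This maximum is $\mu$-Lipschitz in $G$. Its mean is at most
$$\max_i\mathbb E\|G^Tr_i\|_2+\Big(\sum_i\operatorname{Var}\|G^Tr_i\|_2\Big)^{1/2}\le\mu\sqrt s+\nu=:w.$$
By (3), $\|\Gamma_1\|_{L^s}\le Cw$.

To bound $\Gamma_2$, let $H$ be an independent copy of $G$, and apply (4) to $B(H,G)$ in two ways. Given $G$, it is linear in $H$ with operator norm $\Gamma_2(G)$. Given $H$, it is linear in $G$ with operator norm $\Gamma_1(H)$ and Hilbert–Schmidt norm at most $\|RH\|_F$. Therefore
$$c\sqrt s\,\|\Gamma_2\|_{L^s}\le\big\|\|B(H,G)\|_2\big\|_{L^s}\le\big\|\|RH\|_F\big\|_{L^s}+C\sqrt s\,\|\Gamma_1\|_{L^s}\le C\sqrt s\,w.$$
Applying (3) to $f$ with $p=2k\le s$ now gives
$$f/\sqrt s-\nu\prec\sqrt{k/s}\,w=\omega.\tag{8}$$

**Step 3: The denominators.** By Hölder's inequality and (5),
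$$\kappa:=\|\xi_i^{-1}-1\|_{L^{k+1}}\le\|\xi_i-1\|_{L^{2k+2}}\|\xi_i^{-1}\|_{L^{2k+2}}\le C\sqrt{k/s}.$$
Fix $t\ge2$. Use (7) and the inequality $1-x^2\le2(1-x)_+$, with $x=(1+t\kappa)\xi_i$. Summing over $i$ gives
$$s\|D^s-\operatorname{diag}(A)\|_2^2\le(1+t\kappa)^2f^2/s+J,\qquad J=2\sum_i\rho_i^2\gamma_i^2(\xi_i^{-1}-1-t\kappa)_+.$$
Since $(x-t\kappa)_+\le|x|^{k+1}/(t\kappa)^k$, we have $\mathbb EJ\le2\kappa\nu^2t^{-k}$. Thus $J\le2\kappa\nu^2$ except with probability $t^{-k}$.

Combining this with (8), with probability at least $1-2t^{-k}$,
$$\sqrt s\,\|D^s-\operatorname{diag}(A)\|_2\le(1+2t\kappa)(\nu+t^C\omega).$$
As $\kappa\le C$ and $\kappa\nu\le C\omega$, part (b) follows. ∎

### Implications

For every $\mathcal W$ we have $\rho_i\le\|\widetilde A_i\|_2$, so a poor subspace cannot spoil the entrywise bound. Moreover, for every diagonal $\Delta$,
$$\nu\le\|(A-\Delta)P\|_F,\qquad\mu\le\|(A-\Delta)P\|_2.\tag{9}$$
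It therefore suffices to deflate any one diagonal shift of $A$.

## 6 Improved diagonal estimation

### 6.1 What the commutator retains

That a commutator with a diagonal matrix preserves low rank is familiar from displacement structure [16]. A related entrywise reweighting appears in [22]. We need a converse: if $(MZ-ZM)x$ is small, then so is most of $Mx$.

Some rows must be excepted. For $M=e_1v^T$, the commutator has row space spanned by $(Z-z_1I)v$, which need not contain $v$.

**Lemma 2.** *Let $M=L+N$ with $\operatorname{rank}L\le k$ and $\|N\|_F\le\tau$, where $\tau>0$. Let $Z$ be as in Algorithm 1, and put $F=MZ-ZM$. There are numbers $h_i\ge0$ and a set $\mathcal B_0$ of at most $28k$ indices, determined by $M$, $\tau$ and $Z$, such that*
$$(M_i^Tx)^2\le h_i\Big(\|Fx\|_2^2+\frac{2\tau^2}{k}\|x\|_2^2\Big)\quad\text{for all }i\text{ and }x,\qquad\sum_{i\notin\mathcal B_0}h_i\prec k.$$

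The proof uses a leave-one-out count of leverage scores, as in [6]. The comparison of forward and backward views of a random ordering is inspired by [1].

*Proof.*

**Step 1: Lifting.** Put $\lambda=\tau^2/k$. In $\mathbb R^{2n}$ define
$$b_i=(M_i,-z_iM_i),\qquad c_i=(0,M_i).$$
For $S\subseteq[n]=\{1,\dots,n\}$ let $H_S=\lambda I+\sum_{j\in S}b_jb_j^T$, and set $h_i=c_i^TH_{[n]}^{-1}c_i$.

For $y=(Zx,x)$ we have $b_i^Ty=(Fx)_i$, $c_i^Ty=M_i^Tx$ and $\|y\|_2^2\le2\|x\|_2^2$. The first claim is therefore the Cauchy–Schwarz inequality $(c_i^Ty)^2\le h_i\,y^TH_{[n]}y$.

The matrix with rows $b_j^T$ is $[L,-ZL]+[N,-ZN]$. The first term has rank at most $2k$, and the second has squared Frobenius norm at most $2\tau^2$. The same holds for any subset $S$ of the rows. If $\sigma_1,\sigma_2,\dots$ are the singular values of that submatrix, then
$$\sum_{j\in S}b_j^TH_S^{-1}b_j=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}\le2k+\frac{2\tau^2}{\lambda}=4k.\tag{10}$$

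**Step 2: Revealing $z$ in a fixed order.** Give the indices distinct arrival times $u_i\in[0,1]$, and let $S_i=\{j:u_j<u_i\}$. Fix $t\ge4$ and put
$$q_i=b_i^TH_{S_i}^{-1}b_i,\qquad h_i'=c_i^TH_{S_i}^{-1}c_i\ge h_i,\qquad\theta_i=\min\{1,h_i'/t^2\}.$$
Condition on the $z_j$ with $j\in S_i$. Then $q_i$ is a nonnegative quadratic in $z_i$ with leading coefficient $h_i'$. Hence $q_i\ge h_i'(z_i-z^*)^2$ for some fixed $z^*$.

The variable $|z_i-z^*|$ stochastically dominates a uniform variable $V$ on $[0,1]$. Also $\min\{1,h_i'V^2\}\ge\theta_i\min\{1,t^2V^2\}$. By concavity of $x\mapsto x^{\theta_i}$,
$$\mathbb E\big[t^{-\min\{1,q_i\}}\,\big|\,z_j,\ j\in S_i\big]\le\big(\mathbb E\,t^{-\min\{1,t^2V^2\}}\big)^{\theta_i}\le(2/t)^{\theta_i}\le t^{-\theta_i/2}.$$
Iterating in order of arrival gives
$$\mathbb E_z\,t^{\Psi}\le1,\qquad\text{where}\quad\Psi=\sum_{i:\,u_i>1/2}\big(\theta_i/2-\min\{1,q_i\}\big).\tag{11}$$

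**Step 3: Averaging over the order.** Now fix $z$, and take the $u_i$ independent and uniform on $[0,1]$. Write $S(u)=\{j:u_j\le u\}$. By the Sherman–Morrison formula,
$$\min\{1,q_i\}\le\frac{2q_i}{1+q_i}=2\,b_i^TH_{S_i\cup\{i\}}^{-1}b_i.$$
The event $i\in S(u)$ has probability $u$ and is independent of $S(u)\setminus\{i\}$. Thus (10) gives
$$\mathbb E_u\sum_{i:\,u_i>1/2}\min\{1,q_i\}\le2\int_{1/2}^1\frac1u\,\mathbb E\sum_{i\in S(u)}b_i^TH_{S(u)}^{-1}b_i\,du\le8k\ln2\le6k.$$
Put $\Phi=\sum_i\min\{1,h_i/t^2\}$, which does not depend on the arrival times. We have shown that $\mathbb E_u\Psi\ge\Phi/4-6k$. Jensen's inequality and (11) give $\mathbb E_z\,t^{\Phi/4-6k}\le1$, and so
$$\Pr(\Phi\ge28k)\le t^{-k}.$$

Let $\mathcal B_0$ index the $28k$ largest $h_i$. If $\Phi<28k$, then fewer than $28k$ of the $h_i$ reach $t^2$. In that case $\sum_{i\notin\mathcal B_0}h_i\le t^2\Phi<28kt^2$, which proves the second claim. ∎

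### 6.2 The main theorem

**Theorem 2.** *Let $A\in\mathbb R^{n\times n}$ be arbitrary. Let $D^s$ be the output of Algorithm 1, and let $\rho_i$ be the radii (6) for its subspace $\mathcal W$. Put $\eta=\sqrt{k/\ell}$.*

*(a) $D^s$ is unbiased. For every $i$ we have $\rho_i\le\|\widetilde A_i\|_2$, and for every $\varepsilon>0$,*
$$\Pr(|D_i^s-A_{ii}|>\varepsilon\rho_i)\le(1+\varepsilon^2)^{-s/2}.$$

*(b) There is an absolute constant $C$ such that, for every $t\ge2$, with probability at least $1-t^{-k}$,*
$$\|D^s-\operatorname{diag}(A)\|_2\le(1+t^C\eta)\frac{\tau_k(A)}{\sqrt s},$$
*and, on the same event,*
$$\Big(\sum_i\rho_i^2\Big)^{1/2}\le(1+t^C\eta)\,\tau_k(A),\qquad\max_i\rho_i\le t^C\frac{\tau_k(A)}{\sqrt\ell}.$$

*Proof.* Part (a) is Theorem 1(a), applied conditionally on $\mathcal W$.

For (b), fix $\tau>\tau_k(A)$. Write $A=\Delta+L+N$ with $\Delta$ diagonal, $\operatorname{rank}L\le k$ and $\|N\|_F\le\tau$. By moving the diagonal of $N$ into $\Delta$, we may assume $\operatorname{diag}(N)=0$. Put $M=L+N$.

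**Step 1: The first subspace captures most rows.** Since $\Delta$ commutes with $Z$,
$$F=AZ-ZA=MZ-ZM=(LZ-ZL)+(NZ-ZN).$$
So $F$ is within Frobenius distance $2\tau$ of rank $2k$. Let $P_0$ project onto $\mathcal W_0^\perp$. Lemma 1, applied conditionally on $Z$, gives $\|FP_0\|_2^2\prec\tau^2/k$.

Taking $x=P_0M_i$ in Lemma 2 gives $\|P_0M_i\|_2^2\le h_i(\|FP_0\|_2^2+2\tau^2/k)$. Hence
$$U:=\sum_{i\notin\mathcal B_0}\|P_0M_i\|_2^2\prec\tau^2.\tag{12}$$

**Step 2: Most entries of $\beta$ are close to $\Delta$.** We use the principle that a low-rank matrix can have only a few significant diagonal entries; compare [20, Appendix A].

Let $\Pi$ project onto the sum of $\mathcal W_0$ and the row space of $L$, so $\operatorname{tr}\Pi\le9k$. Set $\alpha=7\eta$, which is below $1/2$ because $\ell\ge200k$. Define
$$\mathcal B=\mathcal B_0\cup\{i:\Pi_{ii}>\alpha\},\qquad\text{so that}\quad|\mathcal B|\le28k+9k/\alpha.$$

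Let $i\notin\mathcal B$. Then $p_i:=(P_0)_{ii}\ge1-\Pi_{ii}\ge1/2$. The vector
$$P_0M_i-N_i=L_i-(I-P_0)M_i$$
lies in the range of $\Pi$. Its $i$th entry is $(MP_0)_{ii}$, because $N_{ii}=0$. Since $\|\Pi e_i\|_2^2\le\alpha$,
$$(MP_0)_{ii}^2\le\alpha\|P_0M_i-N_i\|_2^2\le2\alpha\big(\|P_0M_i\|_2^2+\|N_i\|_2^2\big).\tag{13}$$

Now condition on $Z$ and $\Omega_0$. As $(AP_0)_{ii}=\Delta_{ii}p_i+(MP_0)_{ii}$, identity (7) gives
$$\beta_i-\Delta_{ii}=\frac{(MP_0)_{ii}}{p_i}+\frac{\rho_i^0\zeta_i}{\sqrt{p_i}}.$$
Here $\zeta_i$ is distributed as $\gamma/\chi_\ell$, and $\rho_i^0$ is the radius (6) for $\mathcal W_0$, so $\rho_i^0\le\|P_0M_i\|_2$.

By (5), $\|\zeta_i^2\|_{L^k}\le Ck/\ell=C\eta^2$. Minkowski's inequality then gives $\sum_{i\notin\mathcal B}(\rho_i^0\zeta_i)^2\prec\eta^2U$ conditionally. Together with (12) and (13), this yields
$$E:=\sum_{i\notin\mathcal B}(\beta_i-\Delta_{ii})^2\le16\alpha(U+\tau^2)+4\sum_{i\notin\mathcal B}(\rho_i^0\zeta_i)^2\prec\eta\tau^2.\tag{14}$$

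**Step 3: The second subspace absorbs the exceptions.** Consider
$$X=A-\operatorname{Diag}(\beta)=L+N+(\Delta-\operatorname{Diag}(\beta)).$$
The entries of the last term indexed by $\mathcal B$ may be arbitrarily large, but they form a matrix of rank at most $|\mathcal B|$. Its other entries form a matrix orthogonal to $N$ in the Frobenius inner product. So $X$ is within distance $\theta=(\tau^2+E)^{1/2}$ of a matrix of rank at most
$$k+|\mathcal B|\le(29\eta+9/7)\,\eta\ell\le3.4\,\eta\ell\le\ell/4.$$

Condition on the first two steps of the algorithm, and apply Lemma 1 with $m=\ell$ and $r=\lfloor3.4\,\eta\ell\rfloor$. With $P$ the projector onto $\mathcal W^\perp$, we get
$$\|XP\|_F^2-\theta^2\prec\eta\theta^2,\qquad\|XP\|_2^2\prec\theta^2/\ell.$$
By (9) and (14), $\nu^2-\tau^2\prec\eta\tau^2$. Using $\sqrt{1+x}\le1+x$, we conclude that
$$\nu-\tau\prec\eta\tau,\qquad\mu\prec\tau/\sqrt\ell.\tag{15}$$

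**Step 4: Sampling.** Since $s\ge\ell$, (15) gives $\sqrt{k/s}\,\nu+\sqrt k\,\mu\prec\eta\tau$. Theorem 1(b), applied conditionally on $\mathcal W$, and (15) now give
$$\sqrt s\,\|D^s-\operatorname{diag}(A)\|_2-\tau\prec\eta\tau.$$
A union bound combines this with (15). Neither the algorithm nor the constants depend on $\tau$, so we may let $\tau$ decrease to $\tau_k(A)$. ∎

### Implications

**Corollary 1.** *Let $k\ge0$, $\varepsilon>0$ and $0<\delta\le1/2$. Put $K=\max\{k,\lceil\log_2(1/\delta)\rceil\}$. For every square matrix, Algorithm 1 yields a rank-$k$ $(\varepsilon,\delta)$-approximator using at most*
$$\varepsilon^{-2}+C\big(K^{1/3}\varepsilon^{-4/3}+K\big)=O\big(k+\varepsilon^{-2}+\log(1/\delta)\big)$$
*queries.*

*Proof.* Run the algorithm with $K$ in place of $k$, and take $t=2$ in Theorem 2. Choose
$$\ell=\big\lceil\max\{200K,\ K^{1/3}\varepsilon^{-4/3}\}\big\rceil,\qquad s=\max\big\{\ell,\ \lceil(1+2^C\eta)^2\varepsilon^{-2}\rceil\big\}.$$
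With probability at least $1-\delta$, the error is at most $\varepsilon\tau_K(A)\le\varepsilon\tau_k(A)$. Since $\eta\le\min\{1,K^{1/3}\varepsilon^{2/3}\}$, the total $s+4\ell$ is as stated. ∎

If $\tau_k(A)=0$, letting $t\to\infty$ in Theorem 2 shows that $O(k)$ queries recover the diagonal exactly with probability one.

For single entries, Theorem 2(a) gives a row-dependent $(\varepsilon,\delta)$-approximator as soon as
$$s\ge\frac{2\ln(1/\delta)}{\ln(1+\varepsilon^2)}.$$
For $\varepsilon\le1$ this threshold is less than half the Gaussian threshold $4\log_2(\sqrt2/\delta)/\varepsilon^2$ of [4], and finding the subspace adds only $O(k)$ queries when $\ell=200k$.

The larger gain is in the radius. Take $\ell=s$ and $k=\lfloor s/200\rfloor$, and suppose $k\ge\log_2(2/\delta)$. Combining both parts of Theorem 2, for each $i$, with probability at least $1-\delta$,
$$|D_i^s-A_{ii}|\le C\sqrt{\frac{\log(2/\delta)}{s}}\ \min\Big\{\|\widetilde A_i\|_2,\ \frac{\tau_k(A)}{\sqrt s}\Big\}.$$
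The first term of the minimum is the bound of [4]. The second gives an entrywise error of order $\tau_k(A)/s$.

## 7 Positive semi-definite diagonal estimation

For $A\succeq0$, the query bound stated for Diag++ in [4], for relative 2-norm error $\varepsilon$, is
$$O\Big(\frac{\operatorname{tr}A}{\|\operatorname{diag}(A)\|_2}\cdot\frac{\sqrt{\log(n/\delta)}}{\varepsilon}+\log(1/\delta)\Big).$$
We can remove the logarithmic factor from the first term and subtract the best diagonal from the trace. Let $\|\cdot\|_*$ be the nuclear norm, and put $\sigma(A)=\min_{\Delta\text{ diagonal}}\|A-\Delta\|_*$.

**Corollary 2.** *For any square $A$, any $\varepsilon>0$ and any $0<\delta\le1/2$, Algorithm 1 achieves $\|D^s-\operatorname{diag}(A)\|_2\le\varepsilon\sigma(A)$ with probability at least $1-\delta$, using $O(1/\varepsilon+\log(1/\delta))$ queries.*

*Proof.* As in [19], every matrix $X$ satisfies $\|X-[X]_k\|_F\le\|X\|_*/\sqrt k$. Hence $\tau_k(A)\le\sigma(A)/\sqrt k$. Apply Corollary 1 with $k=\lceil1/\varepsilon\rceil$ and accuracy $\sqrt\varepsilon$. ∎

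For nonzero $A\succeq0$, the choice $\Delta=\lambda_{\min}I$ gives $\sigma(A)\le\operatorname{tr}A-n\lambda_{\min}$. The number of queries sufficient for relative error $\varepsilon$ is therefore
$$O\Big(\frac{\operatorname{tr}A-n\lambda_{\min}}{\varepsilon\|\operatorname{diag}(A)\|_2}+\log(1/\delta)\Big).$$

## 8 Lower bounds

We now show that the leading constants above cannot be lowered. Conditioning a Gaussian ensemble on adaptive queries is a standard technique; related arguments for the diagonal appear in [2, 17]. Here we keep track of the exact constant.

**Theorem 3.** *Fix $\varepsilon>0$, $\delta\in(0,1)$ and integers $k,q\ge0$. Suppose that for every $n$ a randomised adaptive algorithm makes at most $q$ queries to a symmetric $n\times n$ matrix and returns a vector $D$.*

*(a) If $D$ is a rank-$k$ $(\varepsilon,\delta)$-approximator for every input, then $q\ge\max\{k,\varepsilon^{-2}\}$.*

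*(b) If each $D_i$ is a row-dependent $(\varepsilon,\delta)$-approximator for every input, then $\Pr(\gamma^2>\varepsilon^2q)\le\delta$.*

*Proof.*

**Step 1: The posterior.** Fix $\alpha>0$, and let $A=\operatorname{Diag}(d)+G$. The $d_i$ are independent $N(0,n/\alpha)$ variables. The matrix $G$ is independent of $d$ and symmetric, with density proportional to $e^{-\|G\|_F^2/4}$. Its off-diagonal entries have variance $1$ and its diagonal entries have variance $2$.

Condition on the algorithm's random seed. For $n>q$ we may assume that it makes exactly $q$ orthonormal queries. Let $Q$ project onto their span. Each query is determined by the earlier answers. So the posterior is obtained by conditioning on $AQ$, with $Q$ treated as fixed.

Equivalently, we observe $\mathcal P(A)$, where $\mathcal P(X)=X-(I-Q)X(I-Q)$ is an orthogonal projection on the symmetric matrices. The posterior of $d$ is therefore Gaussian, with precision form
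$$x\mapsto\frac\alpha n\|x\|_2^2+\frac12\|\mathcal P(\operatorname{Diag}(x))\|_F^2.$$
For symmetric $X$ we have
$$\|\mathcal P(X)\|_F^2=\|XQ\|_F^2+\|QX(I-Q)\|_F^2\le2\|XQ\|_F^2.$$
Hence the posterior covariance of $d$ dominates the diagonal matrix with entries $n/w_i$, where
$$w_i=\alpha+nQ_{ii},\qquad\frac1n\sum_iw_i=\alpha+q.$$

**Step 2: The whole diagonal.** Fix $\varepsilon'>\varepsilon$ and let $n\to\infty$. In probability, $\tau_0(A)/n\to1$ and $\|\operatorname{diag}(G)\|_2/n\to0$. Under hypothesis (a), therefore, $\|D-d\|_2\le\varepsilon'n$ with probability at least $1-\delta-o(1)$.

Anderson's inequality [3] states that shifting a centred Gaussian vector cannot increase its probability of lying in a centred ball. Given the answers, it follows that
$$\Pr(\|D-d\|_2\le\varepsilon'n)\le\Pr\Big(\frac1n\sum_i\frac{\gamma_i^2}{w_i}\le\varepsilon'^2\Big),$$
with independent standard normal $\gamma_i$. The average on the right has mean at least $1/(\alpha+q)$, by Jensen's inequality. Its variance is at most $2/(n\alpha^2)$. Chebyshev's inequality forces $\varepsilon'^2\ge1/(\alpha+q)$. Letting $\varepsilon'\downarrow\varepsilon$ and $\alpha\downarrow0$ gives $q\ge\varepsilon^{-2}$.

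**Step 3: Single entries.** In probability and uniformly in $i$, we have $\|\widetilde A_i\|_2/\sqrt n\to1$ and $G_{ii}/\sqrt n\to0$. Under hypothesis (b), therefore, $\Pr(|D_i-d_i|>\varepsilon'\sqrt n)\le\delta+o(1)$.

By Step 1, this probability is at least $\mathbb E\psi(\varepsilon'^2w_i)$, where $\psi(x)=\Pr(\gamma^2>x)$. The function $\psi$ is convex, because the density of $\gamma^2$ is decreasing. Averaging over $i$ gives $\psi(\varepsilon'^2(\alpha+q))\le\delta$. Taking the same limits as before proves (b).

**Step 4: The rank.** Suppose $q<k$. Let $A$ be a $k\times k$ matrix $G$ as above, padded with zeros, so that $\tau_k(A)=0$. A query to $A$ amounts to a query to $G$. After $q$ queries, the compression $(I-Q)G(I-Q)$ is still a nondegenerate Gaussian matrix on a nonzero subspace. Thus $\operatorname{tr}A$ has a continuous conditional distribution, and $D=\operatorname{diag}(A)$ has probability zero. This contradicts the hypothesis of (a). ∎

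### Implications

For fixed $\delta\le1/2$, the dimension-independent query complexity of a rank-$k$ approximator is $\Theta(k+\varepsilon^{-2})$. Whenever $k+\log(1/\delta)=o(\varepsilon^{-2})$, it is $(1+o(1))\varepsilon^{-2}$.

Part (b) requires $q\ge(2-o(1))\ln(1/\delta)/\varepsilon^2$ as $\delta\to0$. So for small $\varepsilon$ and $\delta$, the entrywise probe count of Theorem 2(a), like the Rademacher count of [4], has the best possible leading constant. A substantial improvement of the entrywise theorem must come from shrinking the radius, as Theorem 2 does.

## 9 Conclusion

### 9.1 Summary

The answer to the first question of Section 2.2 is yes. One unbiased estimator has error governed by the distance to diagonal plus rank $k$, for every square matrix, while retaining the row-dependent guarantee for each entry.

For the second question, the cost is $\Theta(k+\varepsilon^{-2})$ at fixed confidence. To leading order as $\varepsilon\to0$ it is exactly $\varepsilon^{-2}$, whatever the fixed values of $k$ and $\delta$.

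### 9.2 Future Work

1. We have not shown that the terms $K^{1/3}\varepsilon^{-4/3}$ and $\log(1/\delta)$ in Corollary 1 are necessary.
2. The absolute constants in our proofs are large, and we report no numerical experiments. Practical sketch sizes remain to be determined.
3. Algorithm 1 uses four rounds of queries and, for nonsymmetric matrices, products with $A^T$. Can one round give the same guarantee?
4. A matrix $Z$ that is constant on blocks commutes with block-diagonal matrices. This suggests an extension to the more general sparsity patterns studied in [2, 18].
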